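# The quantum reverse Shannon theorem with side information for general inputs: exact fidelity and failure of the strong converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wilde, Datta, Hsieh and Winter proved a quantum reverse Shannon theorem with quantum side information (QSI) for tensor-power inputs. We determine how far its feedback version extends to general inputs when a fixed isometry produces the side information from the source. All systems are finite-dimensional, the shared entanglement is arbitrary, communication is one-way, and the sender keeps the environment of the simulated channel. For all but countably many rates, we express the limit of the optimal worst-case fidelity as a variational problem on one copy of the source. The fidelity tends to zero below half the maximum conditional mutual information. It tends to one above a second, single-letter threshold, and between the two it stays away from both zero and one. For every integer $k\ge2$, we give a source for which the thresholds are $1$ and $k$ qubits per copy. For this source the limiting fidelity is exactly $\cos(\pi/(4k-2))$ at every rate strictly between $k-\frac12$ and $k$. Thus the tensor-power rate can fall short by any factor, and the strong converse can fail.

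## I. Introduction

The quantum reverse Shannon theorem gives the rate of noiseless communication needed to simulate a noisy channel [2], [3]. With unrestricted entanglement, the rate for general inputs is the largest of the rates for tensor-power inputs, and a strong converse holds. Maximally entangled states alone need not suffice, because the terms of a superposition may consume different amounts of entanglement. This obstacle, called entanglement spread, is removed by embezzling states [2], [6].

Wilde, Datta, Hsieh and Winter [1] gave the receiver quantum side information. A third party, Charlie, applies an isometry to the source and hands one output $A$ to Alice and the other output $B$ to Bob. The two then simulate a channel $\mathcal N_{A\to C}$ while preserving $B$. For a known tensor-power source, the optimal entanglement-assisted rate is $\frac12I(R;C|B)$ [1, Theorem 13]. It is achieved by state redistribution [4], and the strong converse holds [5].

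Section VI-C of [1] asks about general inputs. It shows that if every joint state of $A$ and $B$ is allowed, then the largest tensor-power rate equals the rate without side information. A general theorem in that form would therefore add nothing. The question regains its content if Charlie's isometry is fixed and only the source state is arbitrary.

Two recent works move in this direction. Desruisseaux, Ducharme, Padda and Touchette [7] treat arbitrary classical inputs with classical side information, by estimating their joint type from a sample. In [8], the side information is generated from a quantum input by a prescribed isometry, as part of a layered simulation scheme whose rate is a maximum over input states. The extension in [9] concerns tensor-power mixed inputs and side information at the sender. These results suggest that the general rate should again be the largest tensor-power rate. We show that this is false for one-way feedback simulation, and we find what replaces it.

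## II. Summary of Results

Let $E$ be the environment of $\mathcal N$. On a tensor-power input, a protocol that sends $Q$ qubits and consumes $e$ ebits per copy must satisfy

$$H(C|B)-Q\;\le\;e\;\le\;Q-H(C|E). \tag{1}$$

The upper limit is determined by the state that Alice holds at the start, and the lower limit by the state that Bob holds at the end. On an unknown input, Alice can choose a superposition of values of $e$ and tell Bob her choice. Bob must then erase this record, and he can use only his own final state to do so.

Theorem 3 shows that this erasure is the only obstacle. The optimal fidelity equals the best overlap between two families of distributions of $e$, one indexed by Alice's initial state and one by Bob's final state. The converse applies to every shared entangled state.

Theorem 5 derives two thresholds from this formula. The strong converse holds below the largest tensor-power rate $Q_{\rm iid}$, and the least rate for vanishing error is a single-letter quantity $Q_{\rm gen}\ge Q_{\rm iid}$. Theorem 7 gives sources for which their ratio is any prescribed integer $k\ge2$.

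Section III contains the notation and two lemmas. Section IV proves the fidelity formula, Section V derives the thresholds, and Section VI presents the example.

## III. Notations and Definitions

All Hilbert spaces are finite-dimensional, and logarithms are to base two. We write $\mathcal D(S)$ for the set of states on $S$, $\|\cdot\|$ for the vector or operator norm, and $|\Omega\rangle$ for a normalized maximally entangled state. We use the following standard facts.

*Typicality.* Let $\Pi$ project onto the eigenvectors of $a^{\otimes n}$ with eigenvalues in $[2^{-n(H(a)+\delta)},2^{-n(H(a)-\delta)}]$. Its rank is at most $2^{n(H(a)+\delta)}$, and $\operatorname{Tr}a^{\otimes n}\Pi\ge1-2^{1-cn}$. The constant $c>0$ depends only on $\delta$ and the dimension. This follows from the Chernoff bound, since the Rényi entropies converge to $H$ uniformly as their order tends to one.

*The symmetric subspace* [12], [13]. Let $\mathcal H'\cong\mathcal H$. The projector onto $\mathrm{Sym}^n(\mathcal H\otimes\mathcal H')$ is $D_n\int\varphi^{\otimes n}d\varphi$, where the integral is over pure states and $D_n\le(n+1)^{|\mathcal H|^2}$. Every permutation-invariant state on $\mathcal H^{\otimes n}$ has a purification in this subspace. Hence each eigenvalue of a permutation-invariant Hermitian operator $Z$ has an eigenvector of $Z\otimes I$ there. The $\ell$-site marginal of a unit vector in this subspace is within trace norm $4|\mathcal H|^2\ell/n$ of a mixture of states $\varphi^{\otimes\ell}$.

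*Embezzlement* [6]. Given $\varepsilon>0$ and finitely many bipartite unit vectors, there is a bipartite unit vector $\mu$ with the following property. For each given vector $\theta$, some local isometries satisfy $\|(W_A\otimes W_B)\mu-\mu\otimes\theta\|\le\varepsilon$.

Our first lemma uses the universal states of Hayashi [11].

**Lemma 1 (Universal test).** *For $\delta>0$ there is $c>0$ such that the following holds for all real $s$ and all large $n$. There is a permutation-invariant projector $P$ on $E^nC^n$ with $\operatorname{Tr}_{C^n}P\le2^{ns}I$ and*

$$\operatorname{Tr}a^{\otimes n}(I-P)\le2^{-cn}\quad\text{whenever }H(C|E)_a\le s-2\delta .$$

**Proof.** Let $\omega$ be the marginal of $\int\varphi^{\otimes n}d\varphi$ on $E^nC^n$, and put $\omega_E=\operatorname{Tr}_{C^n}\omega$. Then $a^{\otimes n}\le D_n\omega$ for every $a$. As $\omega$ is a linear combination of permutations, it commutes with $\omega_E\otimes I$ and with $a^{\otimes n}$.

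Let $P$ be the spectral projector $\{\omega\ge2^{-ns}\omega_E\}$. Then $P\le2^{ns}\omega_E^{-1/2}\omega\,\omega_E^{-1/2}$, which gives the partial trace bound. If $H(C|E)_a\le s-2\delta$, then

$$I-P\le\{\omega<2^{-n(H(EC)+\delta)}\}+\{\omega_E>2^{-n(H(E)-\delta)}\}.$$

Apply typicality with $\delta/2$. On the typical subspace of $a^{\otimes n}$, the first term has probability at most $D_n2^{-n\delta/2}$. The second term is a projector on $E^n$ of rank at most $2^{n(H(E)-\delta)}$, so it has probability at most $2^{-n\delta/2}$ on the typical subspace of $a_E^{\otimes n}$. ∎

The next lemma is the random-unitary protocol for state redistribution [4], [10]. We state it as an operator approximation because we must also control the inputs on which it fails.

**Lemma 2 (Redistribution).** *Let $P_A$ on $EC$ and $P_B$ on $CB$ be projectors with $\operatorname{Tr}_CP_A\le2^{s_A}I$ and $\operatorname{Tr}_CP_B\le2^{s_B}I$, where $s_A+s_B\ge0$. For $0<\varepsilon<1$ there are unit vectors $\theta_{T_AT_B}$ and $\theta'_{J_AJ_B}$ and contractions*

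$$K_A:ECT_A\to EMJ_A,\qquad K_B:MT_BB\to CBJ_B$$

*such that $\log|M|\le\frac12(s_A+s_B)+2\log(2/\varepsilon)$ and*

$$\big\|\langle\theta'|K_BK_A|\theta\rangle-P_BP_A\big\|\le2\varepsilon .$$

**Proof.** Embed $C$ in a register of qubits of large dimension $d$. Let $d_1$ and $d_2$ be the largest powers of two not exceeding $\varepsilon\sqrt{d2^{-s_A}}$ and $\varepsilon\sqrt{d2^{-s_B}}$, respectively. Write $C=C_1C_2C_3$ with $|C_1|=d_1$ and $|C_2|=d_2$. Then $|C_3|$ obeys the bound claimed for $|M|$.

Take $\theta$ and $\theta'$ maximally entangled, of ranks $d_1$ and $d_2$. For a uniformly random Clifford unitary $U$ on $C$, define

$$L_A=d_1\langle\Omega|_{C_1T_A}UP_A,\qquad L_B=d_2P_BU^\dagger|\Omega\rangle_{C_2J_B}.$$

The outputs $C_2,C_3$ of $L_A$ are named $J_A,M$, and the inputs $C_1,C_3$ of $L_B$ are named $T_B,M$. The teleportation identity gives $\langle\theta'|L_BL_A|\theta\rangle=P_BP_A$.

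Let $K_A$ and $K_B$ be the partial isometries in the polar decompositions of $L_A$ and $L_B$. Direct calculation gives $d_1^{-1}\operatorname{Tr}_{T_A}L_A^\dagger L_A=P_A$ and

$$d_1^{-1}\operatorname{Tr}_{T_A}(L_A^\dagger L_A)^2=d_1^2\,P_AU^\dagger\Big(\frac{I_{C_1}}{d_1}\otimes\operatorname{Tr}_{C_1}UP_AU^\dagger\Big)UP_A .$$

The channel that depolarizes $C_1$ has entanglement fidelity $d_1^{-2}$. Its Clifford twirl is therefore $Z\mapsto wZ+(1-w)d^{-1}I_C\otimes\operatorname{Tr}_CZ$ with $0\le w\le d_1^{-2}$. So the expectation of the last display is at most

$$(1+d_1^22^{s_A}/d)P_A\le(1+\varepsilon^2)P_A .$$

Since $L_A-K_A=K_A(|L_A|-P_A)$ and $|t-1|\le|t^2-1|$ for $t\ge0$, every unit vector $\xi$ on $ECB$ satisfies

$$\mathbb E\|(L_A-K_A)\,\xi\otimes\theta\|^2\le\mathbb E\|(L_A^\dagger L_A-P_A)\,\xi\otimes\theta\|^2\le\varepsilon^2 .$$

Also $\|L_A\,\xi\otimes\theta\|\le1$. The same calculation applies to $L_B^\dagger$ and $\theta'$. The identity

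$$K_BK_A-L_BL_A=K_B(K_A-L_A)+(K_B-L_B)L_A$$

now shows that $\mathbb E\langle\theta'|K_BK_A|\theta\rangle$ is within $2\varepsilon$ of $P_BP_A$. To realize this average, append $\sum_U|U\rangle|U\rangle$, normalized, to both $\theta$ and $\theta'$, and let each party control on their half. ∎

## IV. Quantum Reverse Shannon Theorem with QSI for General Inputs

### A. The Simulation Task

Let $V_{S\to AB}$ be Charlie's isometry, and let $U^{\mathcal N}_{A\to EC}$ be an isometric extension of $\mathcal N$. Put $Y=U^{\mathcal N}V$ and $Y_n=Y^{\otimes n}$.

Charlie applies $V^{\otimes n}$ to an arbitrary input, which may be entangled with a reference $R$. Alice and Bob share any state they like on $T_AT_B$. Alice applies a channel $A^nT_A\to E^nM$ and sends $M$. Bob applies a channel $MT_BB^n\to C^nB^n$. As in [1], this is called a *feedback simulation* because Alice keeps $E^n$. Bob sends nothing to Alice.

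Let $\mathcal P$ be the resulting channel from $S^n$ to $E^nC^nB^n$, and define

$$F_n(Q)=\sup_{\mathcal P:\,|M|\le2^{nQ}}\ \min_{\psi_{RS^n}}\ \langle\psi|Y_n^\dagger\,\mathcal P(\psi)\,Y_n|\psi\rangle^{1/2}.$$

This tends to one exactly when the optimal diamond-norm error tends to zero. Alice can both apply and undo $U^{\mathcal N}$, so we regard her as starting with $E^nC^n$.

For $\rho\in\mathcal D(S)$, write

$$\alpha(\rho)=\operatorname{Tr}_BY\rho Y^\dagger,\qquad\beta(\rho)=\operatorname{Tr}_EY\rho Y^\dagger,$$

$$u(\rho)=H(C|E)_{\alpha(\rho)},\qquad v(\rho)=H(C|B)_{\beta(\rho)}.$$

The functions $u$ and $v$ are continuous and concave. If $R$ purifies $\rho$, then $u(\rho)+v(\rho)=I(R;C|B)$.

A *pointer pair at rate $Q$* consists of a finite set $\mathcal E\subset\mathbb R$ and subnormalized distributions $p_\rho,q_\rho$ on $\mathcal E$, Borel measurable in $\rho$, such that:

- $p_\rho$ depends only on $\alpha(\rho)$, and $p_\rho(e)=0$ for $e>Q-u(\rho)$;
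- $q_\rho$ depends only on $\beta(\rho)$, and $q_\rho(e)=0$ for $e<v(\rho)-Q$.

Define the nondecreasing function

$$\Phi(Q)=\sup_{(\mathcal E,p,q)}\ \inf_{\rho\in\mathcal D(S)}\ \sum_{e\in\mathcal E}\sqrt{p_\rho(e)q_\rho(e)}, \tag{2}$$

where the supremum is over pointer pairs at rate $Q$. We call the infimum the *value* of the pair.

**Theorem 3 (Feedback simulation with QSI for general inputs).** *For every $V$, every $\mathcal N$ and every $Q>0$,*

$$\Phi(Q-)\le\liminf_{n\to\infty}F_n(Q)\le\limsup_{n\to\infty}F_n(Q)\le\Phi(Q+),$$

*where $\Phi(Q\pm)$ are the one-sided limits. In particular, $F_n(Q)\to\Phi(Q)$ for all but countably many $Q$.*

### B. Proof of Achievability

Fix a pointer pair of value $f$ at some rate below $Q$, and a small $\delta>0$.

*Step 1: smoothing.* Replace $p_\rho$ by $\mathbb E\,p_{(1-\eta)\rho+\eta\zeta}$, with $\zeta$ uniformly distributed on $\mathcal D(S)$, and do the same to $q_\rho$. These are convolutions of bounded functions with an integrable density, so they are continuous in $\rho$. They still depend only on $\alpha(\rho)$ and $\beta(\rho)$, respectively. By concavity of $\sqrt{pq}$, the value remains at least $f$.

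For small $\eta$, uniform continuity of $u$ and $v$ shows that the support conditions hold with the rate increased by $\delta$. We may thus assume that the pair is continuous and has a rate $Q_0\ge0$ with $Q_0+3\delta<Q$.

*Step 2: the pointer.* Let $\ell=\lceil n^{1/3}\rceil$. Measuring $\ell$ copies of a state $a$ on $EC$ with an informationally complete POVM gives a Hermitian estimate $z$ of $a$. Write $\{\Lambda_z\}$ for this measurement. By Hoeffding's inequality, for each fixed $t>0$ the probability that $\|z-a\|_2>t$ is exponentially small in $\ell$, uniformly in $a$.

Choose $\kappa>0$ so that states within Hilbert–Schmidt distance $2\kappa$ have values of $H(C|E)$ within $\delta$. If $z$ is within $\kappa$ of the convex set $\alpha(\mathcal D(S))$, let $\tilde p_z$ be the distribution $p$ at the nearest point of that set. Otherwise let $\tilde p_z=0$. Define

$$g^A_e=\sum_z\sqrt{\tilde p_z(e)}\,\Lambda_z,$$

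and let $G^A_e$ be the average of $g^A_e$ over all $\ell$-element subsets of the $n$ positions.

By operator convexity of the square, $(G_e^A)^2$ is at most the corresponding average of $\sum_z\tilde p_z(e)\Lambda_z$. In particular, $\sum_e(G_e^A)^2\le I$. Define $g_e^B$ and $G_e^B$ in the same way from $q$ and $\beta$.

*Step 3: the tests.* Let $P_A^e$ be the projector of Lemma 1 with $s=Q_0-e+3\delta$. Let $P_B^e$ be its analogue on $C^nB^n$ with $s=Q_0+e+3\delta$. We claim that

$$\|(I-P_A^e)G_e^A\|\to0,\qquad\|G_e^B(I-P_B^e)\|\to0. \tag{3}$$

The first operator is permutation-invariant, so its norm is attained on a symmetric unit vector $\Psi$ in the doubled space. The vector $G_e^A\Psi$ is also symmetric. Inserting the projector $D_n\int\varphi^{\otimes n}d\varphi$ gives

$$\|(I-P_A^e)G_e^A\Psi\|\le D_n\max_\varphi\ \|(I-P_A^e)\varphi^{\otimes n}\|\;\|G_e^A\varphi^{\otimes n}\|.$$

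Let $a$ be the marginal of $\varphi$ on $EC$. If $H(C|E)_a\le Q_0-e+\delta$, the first factor is exponentially small in $n$ by Lemma 1. Otherwise $\tilde p_z(e)>0$ forces $\|z-a\|_2>\kappa$, and the second factor is exponentially small in $\ell$. Since $D_n$ is polynomial, the first claim follows. The second is proved in the same way after taking adjoints.

*Step 4: the protocol.* For each $e$, apply Lemma 2 to $P_A^e$ and $P_B^e$. The message has at most $n(Q_0+3\delta)+2\log(2/\varepsilon)$ qubits.

Choose one embezzling state $\mu$ for all the vectors $\theta_e$ and $\theta'_e$ that arise. Precede each party's contraction by the isometry that embezzles $\theta_e$, and follow it by the adjoint of the isometry that embezzles $\theta'_e$. This gives contractions $K_A^e,K_B^e$ with

$$\big\|\langle\mu|K_B^eK_A^e|\mu\rangle-P_B^eP_A^e\big\|\le4\varepsilon .$$

Alice applies $\sum_e|e\rangle\otimes K_A^eG_e^A$ and sends $e$ along with the message. Bob applies $\sum_eG_e^BK_B^e\otimes\langle e|$. Both operators are contractions, so they can be completed to channels. For large $n$, the total communication is below $nQ$.

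The fidelity on an input $\psi$ is at least the modulus of the amplitude in which these contractions occur and $\mu$ is returned. By (3), it is at least

$$\operatorname{Re}\langle\psi|Z|\psi\rangle-4\varepsilon|\mathcal E|-o(1),\qquad Z=Y_n^\dagger\sum_eG_e^BG_e^A\,Y_n,$$

uniformly in $\psi$.

*Step 5: evaluating $Z$.* Two independent random $\ell$-subsets intersect with probability at most $\ell^2/n$. Hence $Z$ is within $o(1)$ in norm of the symmetrization of the Hermitian $2\ell$-site operator

$$\sum_e(Y_\ell^\dagger g_e^AY_\ell)\otimes(Y_\ell^\dagger g_e^BY_\ell).$$

By the de Finetti bound, the least eigenvalue of this symmetrization is at least

$$\min_\rho\sum_e\operatorname{Tr}[\alpha(\rho)^{\otimes\ell}g_e^A]\ \operatorname{Tr}[\beta(\rho)^{\otimes\ell}g_e^B]-O(\ell/n).$$

By continuity of the pair, the two traces converge uniformly to $\sqrt{p_\rho(e)}$ and $\sqrt{q_\rho(e)}$. Thus $\liminf F_n(Q)\ge f-4\varepsilon|\mathcal E|$. Letting $\varepsilon\to0$ proves achievability. ∎

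### C. Proof of the Converse

Consider a protocol with $|M|\le2^{nQ}$ and worst-case fidelity $F>0$. Purify the shared state to a vector $\theta$, and dilate the two channels to isometries

$$U_A:E^nC^nT_A\to E^nMJ_A,\qquad U_B:MT_BB^n\to C^nB^nJ_B.$$

*Step 1: a common final state.* This step follows the idea of [15]. For an input $\psi$, consider the vector $\langle Y_n\psi|U_BU_A|Y_n\psi\rangle|\theta\rangle$ on $J_AJ_B$. Its norm is the fidelity on $\psi$, and it is an affine function of the marginal of $\psi$ on $S^n$. These vectors therefore form a compact convex set. Let $\theta'$ be its point of least norm, normalized. Then every input satisfies

$$\operatorname{Re}\,\langle Y_n\psi\otimes\theta'|U_BU_A|Y_n\psi\otimes\theta\rangle\ge F. \tag{4}$$

*Step 2: an observable for the entanglement consumed.* Write the Schmidt decompositions, with positive coefficients only, as

$$\theta=\sum_i\sqrt{\lambda_i}\,|i\rangle_{T_A}|i\rangle_{T_B},\qquad\theta'=\sum_j\sqrt{\nu_j}\,|j\rangle_{J_A}|j\rangle_{J_B}.$$

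Comparing logarithms of Schmidt coefficients is familiar from work on entanglement spread [14]. Here we use that $J_A$ and $T_B$ both exist while the message is in transit, so the comparison defines an observable.

Fix $\delta>0$. For $e\in\delta\mathbb Z$, let $\Theta_e$ be the sum of $|i\rangle\langle i|_{T_B}\otimes|j\rangle\langle j|_{J_A}$ over the pairs with

$$e\le\tfrac1n\log(\nu_j/\lambda_i)<e+\delta .$$

Only finitely many $\Theta_e$ are nonzero, and they do not depend on the input.

*Step 3: the two distributions.* Fix $\rho$, and let $\chi$ be the $n$-th tensor power of a purification of $Y\rho Y^\dagger$. Let $\Pi_E,\Pi_{EC},\Pi_B,\Pi_{CB}$ be the typical projectors of its marginals. Each changes $\chi$ by at most $\eta_n$ in norm, where $\eta_n$ is exponentially small and independent of $\rho$. Define

$$x=\Pi_EU_A(\Pi_{EC}\chi\otimes\theta),\qquad y=\Pi_BU_B^\dagger(\Pi_{CB}\chi\otimes\theta').$$

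The projector $\Pi_E$ commutes with $U_B$, and $\Pi_B$ commutes with $U_A$. So (4) gives $|\langle y|x\rangle|\ge F-4\eta_n$.

On $T_B$, the vector $x$ lies in the support of $\theta$. On $J_A$, the vector $y$ lies in the support of $\theta'$. Thus $\langle y|x\rangle=\sum_e\langle y|\Theta_e|x\rangle$. With $p_\rho(e)=\|\Theta_ex\|^2$ and $q_\rho(e)=\|\Theta_ey\|^2$, we obtain

$$F-4\eta_n\le\sum_e\sqrt{p_\rho(e)q_\rho(e)}. \tag{5}$$

By construction, $p_\rho$ is a Borel function of $\alpha(\rho)$ alone, and $q_\rho$ is a Borel function of $\beta(\rho)$ alone.

*Step 4: their tails.* Put $\tilde\alpha=\Pi_{EC}\,\alpha(\rho)^{\otimes n}\,\Pi_{EC}$, so that $\tilde\alpha\le2^{-n(H(EC)-\delta)}I$. The weight of $x$ on the pairs with $\nu_j/\lambda_i\ge2^{nt}$ equals

$$\sum_j\operatorname{Tr}\Big[(\Pi_E\otimes I_M\otimes|j\rangle\langle j|)\;U_A\Big(\tilde\alpha\otimes\!\!\sum_{i:\,\lambda_i\le2^{-nt}\nu_j}\!\!\lambda_i|i\rangle\langle i|\Big)U_A^\dagger\Big].$$

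In the $j$-th term, the projector has rank at most $2^{n(Q+H(E)+\delta)}$. The other operator has norm at most $2^{-n(H(EC)-\delta+t)}\nu_j$. Since $\sum_j\nu_j=1$, the weight is at most $2^{n(Q-u(\rho)+2\delta-t)}$.

Exchanging the roles of $i$ and $j$, the weight of $y$ on the pairs with $\nu_j/\lambda_i\le2^{nt}$ is at most $2^{n(Q-v(\rho)+2\delta+t)}$.

Now set $p_\rho(e)$ to zero for $e>Q-u(\rho)+3\delta$, and set $q_\rho(e)$ to zero for $e<v(\rho)-Q-4\delta$. Each change removes mass at most $2^{-n\delta}$. What remains is a pointer pair at rate $Q+4\delta$. By (5) and the Cauchy–Schwarz inequality,

$$F_n(Q)\le\Phi(Q+4\delta)+4\eta_n+2\cdot2^{-n\delta/2}. \tag{6}$$

Letting $n\to\infty$ and then $\delta\to0$ completes the proof of Theorem 3. ∎

**Remark 4 (The role of feedback).** If Alice need not keep $E^n$, every rate above $\frac12\max_\rho I(R;C|B)$ suffices. We use the sampling idea of [7]; see also [8]. Shared randomness selects the $\ell$ positions on which Bob's operator $g_e^B$ acts, and Alice adds their $E$ systems to her message at cost $o(n)$. Bob can then estimate $Y\rho Y^\dagger$ itself, so Section IV-B applies with $q_\rho$ depending on all of $\rho$. Taking $p_\rho=q_\rho$ to be the point mass at $Q-u(\rho)$, rounded down to a fine grid, gives value one.

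## V. The Rate for Vanishing Error and the Strong Converse Rate

Call a Hermitian operator $X$ on $S$ *common* if

$$X=Y^\dagger(X_{EC}\otimes I_B)Y=Y^\dagger(I_E\otimes X'_{CB})Y$$

for some Hermitian $X_{EC}$ and $X'_{CB}$. Its expectation is then determined both by Alice's initial state and by Bob's final state. This is a linear analogue of the common part of Gács and Körner [16].

Write $\rho\sim\sigma$ if $\rho$ and $\sigma$ give the same expectation to every common observable. Define

$$Q_{\rm iid}=\tfrac12\max_\rho\,[u(\rho)+v(\rho)],\qquad Q_{\rm gen}=\tfrac12\max_{\rho\sim\sigma}\,[u(\rho)+v(\sigma)].$$

Both are maxima of concave functions over convex sets, and $Q_{\rm iid}\le Q_{\rm gen}\le\log|C|$.

A *chain of length $L$*, with $L$ odd, is a sequence of states $\rho_1,\dots,\rho_L$ such that $\beta(\rho_i)=\beta(\rho_{i+1})$ for odd $i<L$ and $\alpha(\rho_i)=\alpha(\rho_{i+1})$ for even $i$.

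**Theorem 5.** *For one-way feedback simulation at a rate $Q>0$, the following statements hold.*

1. *If $Q<Q_{\rm iid}$, then $F_n(Q)\to0$ exponentially.*
2. *If $Q=Q_{\rm iid}+\delta$ with $0<\delta\le\log|C|$, then*
$$\liminf_n F_n(Q)\ge\frac1{\log(8\log|C|/\delta)}.$$
3. *If some chain of length $L$ has $u(\rho_1)+v(\rho_L)>2Q$, then $\limsup_nF_n(Q)\le\cos(\pi/2L)$. Such a chain exists whenever $Q<Q_{\rm gen}$.*
4. *If $Q>Q_{\rm gen}$, then $F_n(Q)\to1$.*

*Thus $Q_{\rm gen}$ is the optimal rate for vanishing error, and the strong converse holds exactly when $Q_{\rm gen}=Q_{\rm iid}$.*

**Proof.** *Part 1.* At a rate below $Q_{\rm iid}$, the distributions $p_\rho$ and $q_\rho$ have disjoint supports for a maximizing $\rho$. So $\Phi$ vanishes there, and (6) applies.

*Part 2.* Put $c=\log|C|$. If $Q\ge c$, the point mass at $e=0$ gives $\Phi(Q)=1$. Otherwise each interval $[v(\rho)-Q,\,Q-u(\rho)]$ lies in $(-2c,2c)$ and has length at least $2\delta$.

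Label the grid point $-2c+2\delta t$ by the integer $t$, and put $m=\lfloor\log(2c/\delta)\rfloor+1$. The grid points in the interval form a nonempty range $l\le t\le h$, with $0\le l\le h<2^m$. Here $h$ depends only on $\alpha(\rho)$, and $l$ only on $\beta(\rho)$.

For $j$ uniform on $\{0,\dots,m\}$, let $p_\rho$ be the law of $2^j\lfloor h/2^j\rfloor$, and let $q_\rho$ be the law of $2^j\lceil l/2^j\rceil$. For the largest $j\le m$ such that $[l,h]$ contains a multiple of $2^j$, this multiple is unique. Both distributions give it weight at least $1/(m+1)$. Hence

$$\Phi(Q_{\rm iid}+\delta)\ge\frac1{m+1}\ge\frac1{\log(8c/\delta)}.$$

The last expression is continuous in $\delta$, so Theorem 3 gives the claim.

*Part 3.* Take a pointer pair of value $\cos\vartheta$, with $0\le\vartheta\le\pi/2$, at a rate $Q'>Q$ satisfying $u(\rho_1)+v(\rho_L)>2Q'$. Normalize it by placing the missing mass of $p$ at a very negative value of $e$, and that of $q$ at a very positive one. Consider the unit vectors

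$$\sqrt{p_{\rho_1}},\quad\sqrt{q_{\rho_1}}=\sqrt{q_{\rho_2}},\quad\sqrt{p_{\rho_2}}=\sqrt{p_{\rho_3}},\quad\dots,\quad\sqrt{q_{\rho_L}}.$$

There are $L$ steps, each through an angle of at most $\vartheta$. The first and last vectors have disjoint supports. So $L\vartheta\ge\pi/2$, and Theorem 3 gives the bound.

Now suppose $Q<Q_{\rm gen}$. By continuity, we can choose positive definite $\rho\sim\sigma$ with $u(\rho)+v(\sigma)>2Q$. The common observables form the intersection of the ranges of the adjoints of $\alpha$ and $\beta$. Its orthogonal complement is $\ker\alpha+\ker\beta$. Hence $\sigma-\rho=Z_\alpha+Z_\beta$ with $Z_\alpha\in\ker\alpha$ and $Z_\beta\in\ker\beta$, and both terms are traceless.

Starting from $\rho$, add $Z_\beta/m$ and $Z_\alpha/m$ alternately, $m$ times each. For large $m$ all the resulting operators are positive, since they stay close to the segment from $\rho$ to $\sigma$. They form the required chain.

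*Part 4.* By the minimax theorem [18],

$$2Q_{\rm gen}=\inf_{X\text{ common}}(u_X+v_X),$$

where

$$u_X=\max_\rho\,[u(\rho)+\operatorname{Tr}\rho X],\qquad v_X=\max_\sigma\,[v(\sigma)-\operatorname{Tr}\sigma X].$$

Choose $X$ and a rate $Q'$ with $\frac12(u_X+v_X)<Q'<Q$. For every $\rho$, the number $\operatorname{Tr}\rho X+\frac12(v_X-u_X)$ lies in $[v(\rho)-Q',\,Q'-u(\rho)]$, with a margin independent of $\rho$. It is a function of $\alpha(\rho)$ and also a function of $\beta(\rho)$. Round it to a fine grid, and let $p_\rho=q_\rho$ be the point mass there. Then $\Phi(Q')=1$. ∎

**Remark 6.** Suppose $S=AB$ and $V$ is the identity. Every observable on $C$ is common, so $\rho\sim\sigma$ implies

$$u(\rho)+v(\sigma)\le H(C|E)_\rho+H(C)_\rho=I(RB;C)_\rho .$$

Both thresholds therefore equal half the entanglement-assisted classical capacity of $\mathcal N$, as anticipated in [1, Sec. VI-C]. Fixing the isometry is what allows them to separate.

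## VI. A Source for Which the Two Rates Differ

Fix $k\ge2$. Let $C=C_1\cdots C_k$ consist of qubits. Let $E=E_1\cdots E_k$ and $B=B_1\cdots B_k$ consist of qutrits with basis $|0\rangle,|1\rangle,|\bot\rangle$.

For integers $0\le a\le b\le k$ with $b-a\le1$, let $S_{a,b}$ be the subspace in which the $i$-th position holds

$$\begin{cases}|\Omega\rangle_{E_iC_i}|\bot\rangle_{B_i}&\text{if }i\le a,\\ |\bot\rangle_{E_i}|\xi\rangle_{C_i}|\bot\rangle_{B_i},\ \ \xi\text{ arbitrary}&\text{if }a<i\le b,\\ |\bot\rangle_{E_i}|\Omega\rangle_{C_iB_i}&\text{if }i>b.\end{cases}$$

Here $\Omega$ is a Bell pair. These subspaces are mutually orthogonal, and their sum $S$ has dimension $3k+1$. Let $A=EC$, let $V$ be the inclusion of $S$ in $AB$, and let $\mathcal N=\operatorname{Tr}_E$.

**Theorem 7.** *For this source, $Q_{\rm iid}=1$ and $Q_{\rm gen}=k$. Moreover,*

$$\lim_{n\to\infty}F_n(Q)=\cos\frac{\pi}{4k-2}\qquad\text{for }k-\tfrac12<Q<k. \tag{7}$$

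*For $0<s\le1/6$ and $N=\lfloor1/(2s)\rfloor$,*

$$\frac1{\log(8k/s)}\le\liminf_nF_n(1+s)\le\limsup_nF_n(1+s)\le\frac{\pi}{\ln N-1}. \tag{8}$$

**Proof.** The pattern of symbols $\bot$ in $E$ reveals $a$, and the pattern in $B$ reveals $b$. Let $x(\rho)$ and $y(\rho)$ be the expectations of $a$ and $b$. They depend only on $\alpha(\rho)$ and $\beta(\rho)$, respectively, and $0\le y-x\le1$.

Measuring the pattern in $E$ cannot decrease $H(C|E)$. Given $a$, the first $a$ qubits of $C$ are maximally entangled with $E$, and the rest contribute at most $k-a$. The same reasoning applies to $B$. Therefore

$$u(\rho)\le k-2x(\rho),\qquad v(\rho)\le2y(\rho)-k. \tag{9}$$

Let $\tau_{a,b}$ be the maximally mixed state on $S_{a,b}$. Then $\alpha(\tau_{a,b})$ depends only on $a$, the state $\beta(\tau_{a,b})$ depends only on $b$, and equality holds in (9). Hence $u+v\le2$ on all states, with equality at $\tau_{0,1}$. This proves $Q_{\rm iid}=1$.

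The sequence

$$\tau_{0,1},\ \tau_{1,1},\ \tau_{1,2},\ \dots,\ \tau_{k-1,k}$$

is a chain of length $2k-1$ with $u(\tau_{0,1})+v(\tau_{k-1,k})=2k$. Theorem 5 gives the upper bound in (7) for every $Q<k$. Since $Q_{\rm gen}\le\log|C|=k$, it also gives $Q_{\rm gen}=k$.

For the lower bound in (7), we construct a pointer pair at rate $k-\frac12$ with $\mathcal E=\{-\frac12,\frac12\}$. By (9), the distribution $p_\rho$ may always use $-\frac12$, and it may use $\frac12$ if $x\ge\frac12$. The distribution $q_\rho$ may always use $\frac12$, and it may use $-\frac12$ if $y\le k-\frac12$.

Put

$$\vartheta=\frac{\pi}{4k-2},\qquad\hat a=\lfloor x+\tfrac12\rfloor,\qquad\hat b=\lfloor y+\tfrac12\rfloor .$$

Let $\sqrt{p_\rho}$ and $\sqrt{q_\rho}$ be the vectors $(\cos t,\sin t)$ at $t=2\hat a\vartheta$ and $t=(2\hat b-1)\vartheta$, respectively, with $t$ clipped to $[0,\pi/2]$. If $x<\frac12$, the first angle is $0$. If $y>k-\frac12$, the second is $\pi/2$. So the support conditions hold. As $\hat b-\hat a\in\{0,1\}$, the two angles differ by at most $\vartheta$. The value is at least $\cos\vartheta$, and Theorem 3 gives (7).

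The lower bound in (8) is part 2 of Theorem 5. For the upper bound, consider real $x,y\in[0,k]$ with $0\le y-x\le1$, and define

$$\rho_{x,y}=\int_0^1\tau_{\lfloor x+t\rfloor,\lfloor y+t\rfloor}\,dt .$$

Its image under $\alpha$ depends only on $x$, its image under $\beta$ depends only on $y$, and it gives equality in (9). A pointer pair of value $f$ at rate $1+3s/2$ therefore yields distributions $p_x$ and $q_y$. Their overlap is at least $f$ when $0\le y-x\le1$, and it is zero when $y-x>1+3s/2$.

Take $x_i=2si$ and $y_j=1+2sj$ for $1\le i,j\le N$. The overlap $o_{ij}$ of $p_{x_i}$ and $q_{y_j}$ is at least $f$ for $j\le i$, and it vanishes for $j>i$. We now use Hilbert's inequality, as in the margin bounds of [17]. The matrix with entries $1/(i-j+\frac12)$ has norm at most $\pi$, and each $o_{ij}$ is an inner product of vectors of norm at most one. Thus

$$\pi N\ge\sum_{i,j}\frac{o_{ij}}{i-j+\frac12}\ge f\sum_{r=0}^{N-1}\frac{N-r}{r+1}\ge fN(\ln N-1).$$

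Theorem 3 completes the proof. ∎

Every known tensor-power input to this source can be simulated with one qubit per copy. For general inputs and vanishing error, no protocol has a better rate than sending all $k$ qubits of $C$. When $k=2$, every rate strictly between $3/2$ and $2$ gives the same limiting fidelity $\sqrt3/2$. Equation (8) also shows that the logarithmic dependence on $\delta$ in part 2 of Theorem 5 cannot be improved in general.

## VII. Conclusion

We have determined the limiting fidelity of one-way feedback simulation with QSI, for general inputs to a fixed isometry and at all but countably many rates. The largest tensor-power rate from [1] is the strong converse threshold, but it need not be achievable with vanishing error. The obstacle is a form of entanglement spread that no shared entangled state removes.

We have evaluated (2) in closed form only outside the interval between the thresholds and on part of that interval for one family of sources. It would be useful to know how efficiently it can be computed in general. The speed at which $F_n(Q)$ approaches its limit is also open.
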